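\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Pick Matrix Condition for Stabilizability of Single-Input Linear Systems with i.i.d.\ Sampling Intervals, and Its Application to Sampling Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a single-input linear plant with a zero-order hold can be stabilized in the second moment if its sampling intervals are independent and identically distributed (i.i.d.). The distribution of the intervals is arbitrary, apart from an exponential moment assumption. Let $\varphi$ be its moment generating function. Stabilization is possible if and only if the plant is stabilizable, a nonresonance condition holds, and the Pick matrix of the kernel $1/(\varphi(s+t)-1)$ at the unstable poles is positive definite. An input delay of any number of samples only changes the kernel. The result is derived from a theorem on all single-input i.i.d.\ systems with commuting state matrices, whose stabilizability is reduced to rank tests and two linear equations. As an application, we show that small bounded jitter of variance $\sigma^2$ around a period $T$ acts as a channel of capacity $\frac12\log(T^2/\sigma^2)$ per sample, up to a doubly logarithmic term. This holds uniformly in the plant order when the poles $\lambda$ in the closed right half plane satisfy $|\lambda|T\le1/2$.
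\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, the time for which an input will be held is unknown when that input is chosen. The first question about such a loop is whether it can be stabilized at all. For periodic sampling, the theorem of Kalman, Ho and Narendra \cite{KHN} gives the answer in terms of the poles: sampling does no harm unless it makes two distinct poles coincide. This paper gives the corresponding answer for sampling intervals that are independent and identically distributed (i.i.d.).

Randomly sampled systems have been studied since \cite{Kalman}; see \cite{DeKoning88,Antunes} and the survey \cite{Tanwani}. They are a motivating example of the framework of Hosoe and Hagiwara \cite{HH}, in which stabilizability of a system with i.i.d.\ coefficients is characterized by a linear matrix inequality (LMI). That framework has been extended to communication delays \cite{Hosoe22} and to covariance-based design \cite{Moussa}. Exact conditions can also be stated through generalized Riccati equations \cite{DeKoning82,ZLXF,ChengChen}. All these conditions call for a numerical search for each plant and each distribution. They do not show which features of the two set the limit.

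Explicit limits are known for particular kinds of randomness. The uncertainty threshold principle \cite{AKG} treats scalar systems. The fading and packet loss thresholds \cite{Elia,Schenato}, and their extensions to channels with memory \cite{Channels}, treat a deterministic state matrix behind a random channel. Under random sampling, however, the state matrix itself is random. To the best of our knowledge, no explicit condition has been available for a plant of arbitrary order and a general distribution.

Our condition has the following form. Let $h$ be the sampling interval and $\varphi(s)=E[e^{sh}]$. Consider a controllable single-input plant with no imaginary poles and with simple unstable poles $\lambda_i$, and suppose that $\varphi$ is finite at some point beyond $2\max_i\re\lambda_i$. Then some causal controller stabilizes the sampled plant in the second moment if and only if
\begin{equation}
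\left[\frac{1}{\varphi(\lambda_i+\bar\lambda_j)-1}\right]_{i,j}
\label{eq:intro}
\end{equation}
is well-defined and positive definite. Theorem~\ref{th:pick} also covers multiple poles, imaginary poles and input delays. The nonpathological sampling condition and the critical packet loss probability are special cases. For plants with several inputs, the condition is sufficient, and it is necessary for preserving stabilizability under every input matrix. We do not give a formula for an individual multi-input plant.

The main technical step concerns the Riccati equation of minimum energy control. In the deterministic case, it is classical that inverting the unknown makes this equation linear. That device fails in the presence of an expectation. We show that, for a single input and commuting state matrices, a congruence with a matrix commuting with the dynamics can be used instead (Theorem~\ref{th:main}). The resulting formula permits estimates that are uniform in the plant order. We use them to obtain a limit for sampling jitter (Theorem~\ref{th:jitter}) of the same form as the data rate and signal-to-noise ratio limits in \cite{NairEvans,BMF}.

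The paper is organized as follows. Section~\ref{sc:sys} introduces the systems and their stabilizability. Section~\ref{sc:main} derives the two linear equations, and Section~\ref{sc:pick} applies them to random sampling. Section~\ref{sc:jitter} deals with jitter, and Section~\ref{sc:ex} revisits a numerical example of \cite{HH}.

The following notation is used. A bar denotes complex conjugation, and $(\cdot)^*$ the conjugate transpose. We write $\|x\|_P^2=x^*Px$. Inequalities between Hermitian matrices refer to definiteness. For a random matrix $X$, we put $\hat X=E[X]$ and $\tilde X=X-\hat X$. Empty sums are zero, and $0^0=1$.

\section{Stabilizability of Systems with Commuting Stochastic Dynamics}
\label{sc:sys}

\subsection{System Class}

Let us fix an integer $d\ge0$ and consider the system
\begin{equation}
x_{k+1}=A(\xi_k)x_k+b(\xi_k)u_{k-d},
\label{eq:sys}
\end{equation}
where $x_k\in{\bf R}^n$ and $u_k\in{\bf R}$. We abbreviate $A(\xi_0)$ and $b(\xi_0)$ to $A$ and $b$.

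\begin{assumption}
\label{as:iid}
The process $\xi$ is i.i.d., and the entries of $A$ and $b$ have finite second moments.
\end{assumption}

\begin{assumption}
\label{as:com}
Any two values of $A(\cdot)$ commute.
\end{assumption}

No structure is imposed on $b$ or on its correlation with $A$. We discard a null set so that every value of $A$ lies in the support of its distribution. A subspace that is almost surely invariant under $A$ is then invariant under all its values.

Put $w_k=u_{k-d}$. With the extended state $\chi_k=(x_k,w_k,\ldots,w_{k+d-1})$, which is $x_k$ if $d=0$, system (\ref{eq:sys}) takes the delay-free form
\begin{equation}
\chi_{k+1}={\sf A}(\xi_k)\chi_k+{\sf B}(\xi_k)u_k.
\label{eq:ext}
\end{equation}

\subsection{Stabilizability Notions}

An input is called admissible if each $u_k$ is a measurable function of $\xi_0,\ldots,\xi_{k-1}$. It may depend on the deterministic initial state. Every causal state feedback, including nonlinear and time-varying ones, produces such an input.

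\begin{definition}[Stabilizability]
The system is said to be stabilizable if, for every $\chi_0$, there is an admissible input such that $E[\|\chi_k\|^2]\to0$.
\end{definition}

The next lemma is standard in substance (cf.\ \cite{DeKoning82,HH}) and holds for any number of inputs.

\begin{lemma}
\label{lm:dual}
Under Assumption~\ref{as:iid}, the following three conditions are equivalent.
\begin{enumerate}
\item System (\ref{eq:ext}) is stabilizable.
\item There is no nonzero $P\ge0$ such that
\begin{equation}
E[\|{\sf A}\chi+{\sf B}u\|_P^2]-\|\chi\|_P^2\ge0\quad(\forall\chi,u).
\label{eq:cert}
\end{equation}
\item Some feedback $u_k=F\chi_k$ makes $E[\|\chi_k\|^2]$ decay exponentially for every $\chi_0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
3$\Rightarrow$1 is obvious.

1$\Rightarrow$2: Under (\ref{eq:cert}), $E[\|\chi_k\|_P^2]$ is nondecreasing for every admissible input.

2$\Rightarrow$3: Let $\Lambda=[{\sf A},{\sf B}]$, and partition $Y\ge0$ accordingly. If the convex cone of the matrices $Y_{11}-E[\Lambda Y\Lambda^T]$ contained no positive definite matrix, a separating hyperplane would give a nonzero $P\ge0$ satisfying (\ref{eq:cert}). Hence $Y_{11}>E[\Lambda Y\Lambda^T]$ for some $Y\ge0$. Put $F=Y_{21}Y_{11}^{-1}$. Since $Y_{22}\ge FY_{11}F^T$, we obtain $Y_{11}>E[({\sf A}+{\sf B}F)Y_{11}({\sf A}+{\sf B}F)^T]$. Thus $E[\chi_k\chi_k^T]$ decays exponentially.
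\end{IEEEproof}

\subsection{Reduction to the Antistable Part}

By Assumption~\ref{as:com}, ${\bf C}^n$ is the direct sum of the joint generalized eigenspaces of the values of $A$. On each of them, $A$ has a single random eigenvalue $a$, which we call a mode. A mode is called stable, marginal or antistable if $E[|a|^2]$ is less than, equal to or greater than one, respectively. In suitable real coordinates, $A={\rm diag}(A_-,A_+)$ and $b=(b_-,b_+)$, where $A_+$ carries exactly the antistable modes. We call (\ref{eq:sys}) with $(A_+,b_+)$ the antistable part.

\begin{lemma}
\label{lm:red}
Under Assumptions~\ref{as:iid} and \ref{as:com}, system (\ref{eq:sys}) is stabilizable if and only if its antistable part is stabilizable and every marginal mode $a$ satisfies
\begin{equation}
{\rm rank}\left[\,I-E[\bar aA],\ \ E[\bar a]^dE[\bar ab]\,\right]=n.
\label{eq:rank}
\end{equation}
\end{lemma}

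\begin{IEEEproof}
We first note that (\ref{eq:rank}) fails if and only if some complex $\ell\ne0$ satisfies
\begin{equation}
\ell^*E[\bar a({\sf A}\chi+{\sf B}u)]=\ell^*\chi\quad(\forall\chi,u).
\label{eq:ell}
\end{equation}
This is immediate for $d=0$. For $d\ge1$ and $\ell^*=(l,l_0,\ldots,l_{d-1})$, equation (\ref{eq:ell}) means $lE[\bar aA]=l$, $l_j=E[\bar a]^j\,lE[\bar ab]$ and $E[\bar a]l_{d-1}=0$, which gives the claim.

Suppose the system is stabilizable. Then so is its antistable part. If (\ref{eq:ell}) held for a marginal mode, the Cauchy--Schwarz inequality would give (\ref{eq:cert}) with $P=\re(\ell\ell^*)\ne0$, contradicting Lemma~\ref{lm:dual}.

Conversely, suppose the two conditions hold, and let $P\ge0$ satisfy (\ref{eq:cert}). Take a complex basis $e_1,e_2,\ldots$ in which $A_-$ is upper triangular. We regard its members as extended states by appending zeros, and show $Pe_j=0$ by induction.

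By the induction hypothesis, $P{\sf A}e_j=aPe_j$ for a stable or marginal mode $a$. The nonnegative form (\ref{eq:cert}) therefore takes the value $(E[|a|^2]-1)\|e_j\|_P^2$ at $(e_j,0)$. If $a$ is stable, this gives $Pe_j=0$. If $a$ is marginal, then $(e_j,0)$ is in the kernel of the form. This is (\ref{eq:ell}) with $\ell=Pe_j$, so again $Pe_j=0$.

Hence $P$ induces a solution of (\ref{eq:cert}) for the antistable part, and $P=0$.
\end{IEEEproof}

\section{Stabilizability Analysis Based on Two Linear Equations}
\label{sc:main}

\subsection{Main Theorem}

Let ${\cal A}$ be any commutative algebra of real matrices containing $I$ and all values of $A$. We call $c\in{\bf R}^n$ cyclic if $\{G^Tc:G\in{\cal A}\}={\bf R}^n$. In that case $G\mapsto G^Tc$ is injective by commutativity, so that $\dim{\cal A}=n$. For such a vector $c$, a symmetric matrix $Z$, and random matrices or vectors $X,Y$, define
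\begin{equation}
S=\sum_{j=0}^{d-1}(\hat A^T)^jcc^T\hat A^j,\qquad
\langle X,Y\rangle=E[X^TZY+\tilde X^TS\tilde Y].
\end{equation}
We consider the equations
\begin{align}
\langle A,A\rangle&=Z+cc^T,\label{eq:Z}\\
\langle A,Gb\rangle&=c,\qquad G\in{\cal A}.\label{eq:G}
\end{align}
The first is linear in $Z$ and does not involve $b$. Given $Z$, the second consists of $n$ linear equations in $n$ unknowns. Since $\hat A^TS\hat A=S-cc^T+(\hat A^T)^dcc^T\hat A^d$, equation (\ref{eq:Z}) can also be written as
\begin{equation}
E[A^T(Z+S)A]-(Z+S)=(\hat A^T)^dcc^T\hat A^d.
\label{eq:Z2}
\end{equation}

\begin{theorem}
\label{th:main}
Suppose Assumptions~\ref{as:iid} and \ref{as:com} hold and all modes are antistable. If there is no cyclic vector, system (\ref{eq:sys}) is not stabilizable. Otherwise, for any fixed cyclic $c$, the following two conditions are equivalent.
\begin{enumerate}
\item System (\ref{eq:sys}) is stabilizable.
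\item Equations (\ref{eq:Z}) and (\ref{eq:G}) have a solution such that
\begin{equation}
Z>0,\qquad\Delta:=\langle Gb,Gb\rangle<1.
\end{equation}
\end{enumerate}
When they hold, $E[\bar aa']\ne1$ for all modes $a,a'$, the two equations have no other solution, and the system is exponentially stabilized by
\begin{equation}
u_k=-c^TG\Big(\hat A^dx_k+\sum_{j=1}^d\hat A^{j-1}\hat b\,u_{k-j}\Big).
\label{eq:fb}
\end{equation}
\end{theorem}

\begin{IEEEproof}
After complexification, every nonzero invariant subspace or quotient space of $A$ contains a common eigenvector. Since its mode is antistable, that space contains an initial state whose free motion has unbounded second moment. We use this fact repeatedly.

We also note that (\ref{eq:Z}), (\ref{eq:G}) and the definition of $\Delta$ are together equivalent to
\begin{equation}
\langle Ay+Gbw,\,Ay+Gbw\rangle=\|y\|_Z^2+(w+c^Ty)^2-(1-\Delta)w^2\quad(\forall y,w).
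\label{eq:id}
\end{equation}

\medskip
2$\Rightarrow$1: Consider the auxiliary system
\begin{equation}
y_{k+1}=A(\xi_k)y_k+Gb(\xi_k)w_k
\label{eq:aux}
\end{equation}
on ${\bf R}^n$, which is satisfied by $y_k=Gx_k$. Define the predictions $p_0=y$, $p_{j+1}=\hat Ap_j+G\hat bw_j$, and the positive definite form
\[
U(y,w_0,\ldots,w_{d-1})=\|y\|_Z^2+\sum_{j=0}^{d-1}(w_j+c^Tp_j)^2.
\]
Its block in $y$ is $Z+S$. Separating the next state into its mean and its fluctuation, and using (\ref{eq:id}), we obtain
\begin{equation}
E[U(Ay+Gbw_0,w_1,\ldots,w_d)]-U(y,w_0,\ldots,w_{d-1})=(w_d+c^Tp_d)^2-(1-\Delta)w_0^2.
\label{eq:U}
\end{equation}

Apply the feedback $w_d=-c^Tp_d$ at every step. In $K$ steps, the expectation of $U$ decreases by $(1-\Delta)J_K$, where $J_K=\sum_{k<K}E[w_k^2]$ is a quadratic form in the initial extended state. The common kernel of the forms $J_K$ consists of states $(y,0)$. These vectors $y$ form an invariant subspace of $A$, on which the motion is free and has bounded second moment. Hence this kernel is zero. It follows that $J_K\ge\epsilon U$ for some $K$ and $\epsilon>0$, and the closed loop is exponentially stable.

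The input of (\ref{eq:aux}) does not act on the quotient by the range of $G$. This quotient must therefore be zero, and $G$ is invertible. In the coordinates $x=G^{-1}y$, the feedback is (\ref{eq:fb}).

\medskip
1$\Rightarrow$2: We proceed in three steps.

{\it Step 1 (minimum energy).} Let $V_d(x,w_0,\ldots,w_{d-1})$ be the infimum of $\sum_{k\ge0}E[w_k^2]$ over the admissible inputs with $\sum_kE[\|x_k\|^2+w_k^2]<\infty$. It is finite by Lemma~\ref{lm:dual}. It is a nonnegative quadratic form, being a partial infimum of such a form. Write $V_d(x,0)=\|x\|_P^2$ and put
\begin{align*}
V_{d+1}(x,w_0,\ldots,w_d)&=w_0^2+E[V_d(Ax+bw_0,w_1,\ldots,w_d)]\\
&=w_0^2+E[\|\tilde Ax+\tilde bw_0\|_P^2]+V_d(\hat Ax+\hat bw_0,w_1,\ldots,w_d).
\end{align*}
Then $V_d=\min_{w_d}V_{d+1}$. Indeed, the inequality $\ge$ follows by conditioning on $\xi_0$. For the reverse, choose nearly optimal inputs for a basis of initial states and extend them linearly. This gives a measurable continuation whose cost is at most $V_d+\epsilon\|\cdot\|^2$.

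For $0\le j\le d$, let $V_j$ be the minimum of $V_{d+1}$ over $w_j,\ldots,w_d$. Minimizing the last display gives
\begin{equation}
V_{j+1}(x,w_0,\ldots,w_j)=w_0^2+E[\|\tilde Ax+\tilde bw_0\|_P^2]+V_j(\hat Ax+\hat bw_0,w_1,\ldots,w_j).
\label{eq:Vj}
\end{equation}
Write $V_0=\|x\|_{Z_0}^2$ and $V_1-V_0=r^2(w_0+v^Tx)^2$, where $r^2\ge1$. Subtracting consecutive instances of (\ref{eq:Vj}) shows that $(V_{j+1}-V_j)(x,0)=r^2(v^T\hat A^jx)^2$. Hence $P=Z_0+S_0$ with $S_0=r^2\sum_{j<d}(\hat A^T)^jvv^T\hat A^j$. The case $j=0$ of (\ref{eq:Vj}) becomes
\begin{equation}
w^2+E[\|Ax+bw\|_{Z_0}^2]+E[\|\tilde Ax+\tilde bw\|_{S_0}^2]=\|x\|_{Z_0}^2+r^2(w+v^Tx)^2.
\label{eq:ric}
\end{equation}
This is a Riccati equation of the type introduced in \cite{ZLXF}.

{\it Step 2 ($Z_0>0$).} If $Z_0x=0$, then (\ref{eq:ric}) with $w=-v^Tx$ gives $w=0$ and $Z_0Ax=0$ almost surely. Thus $\ker Z_0$ is invariant. If it is nonzero, it contains a complex common eigenvector $e$, with a mode $a$. By the definition of $V_0$, the state $e$ can be driven to zero with complex inputs of arbitrarily small energy.

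Put $\Phi=E[|a|^2]>1$ and $\pi_k=\Phi^{-k/2}\prod_{j<k}\bar a(\xi_j)$, so that $E[|\pi_k|^2]=1$. The quantities $m_k=E[\pi_kx_k]$ and $\omega_k=E[\pi_kw_k]$ satisfy
\[
m_{k+1}=Mm_k+\beta\omega_k,\qquad M=\Phi^{-1/2}E[\bar aA],\quad\beta=\Phi^{-1/2}E[\bar ab].
\]
They also satisfy $m_0=e$, $m_k\to0$ and $|\omega_k|^2\le E[|w_k|^2]$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues outside the closed unit disk, and let $M_+$ be the restriction of $M$ to its range. Since $Me=\Phi^{1/2}e$, we have $e=\Pi e=-\sum_kM_+^{-k-1}\Pi\beta\omega_k$. This bounds the energy away from zero, a contradiction.

{\it Step 3 (congruence).} Suppose $v$ is not cyclic. Then $\{x:v^TGx=0\ \forall G\in{\cal A}\}$ is a nonzero invariant subspace. It contains a common eigenvector $e$, for which $v^Te=0$ and $S_0e=0$. Equation (\ref{eq:ric}) at $(e,0)$ gives $E[|a|^2]\|e\|_{Z_0}^2=\|e\|_{Z_0}^2$, which is impossible. Hence $v$ is cyclic, and the first assertion of the theorem follows.

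For the given cyclic $c$, there are $G,G'\in{\cal A}$ with $v=G^Tc$ and $c=G'^Tv$. Then $GG'=I$. Put $Z=r^{-2}G^{-T}Z_0G^{-1}>0$. Since $G$ commutes with $A$ and $\hat A$, we have $S_0=r^2G^TSG$. Dividing (\ref{eq:ric}) by $r^2$ and putting $y=Gx$ now gives (\ref{eq:id}) with $\Delta=1-r^{-2}<1$.

\medskip
{\it Uniqueness:} For modes $a,a'$, choose corresponding common eigenvectors $e,e'$ of ${\cal A}$. Cyclicity gives $c^Te\ne0$ and $c^Te'\ne0$. By (\ref{eq:Z2}),
\[
(E[\bar aa']-1)\,e^*(Z+S)e'=E[\bar a]^dE[a']^d\,(e^*c)(c^Te').
\]
Taking $e'=e$ shows that $E[a]^d\ne0$ for every mode. The right-hand side is therefore never zero, and $E[\bar aa']\ne1$. These numbers are the eigenvalues of $X\mapsto E[A^TXA]$, so $Z$ is unique.

Every solution $G$ of (\ref{eq:G}) has $\Delta<1$. Otherwise (\ref{eq:U}) with $y=Gx$ would make the expectation of $U$ nondecreasing for all inputs, although $G\ne0$. The convex quadratic function $\Delta$ is thus bounded on the affine set of solutions. Consequently, the difference $D$ of two solutions satisfies $Db=0$ almost surely. Then $Dx_k$ is a free motion in the range of $D$, and stabilizability forces $D=0$.
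\end{IEEEproof}

For $d=0$, the proof also identifies the minimum input energy as $\|Gx_0\|_Z^2/(1-\Delta)$.

\subsection{Connections to Known Thresholds}

Let $d=0$ in this subsection.

{\it Case of Scalar Systems}: For $n=1$, we obtain $\Delta=(E[A^2]-1)E[b^2]/E[Ab]^2$. The inequality $\Delta<1$ is the uncertainty threshold of \cite{AKG}.

{\it Case of Fading Channels}: Let $A$ be deterministic and $b=\gamma b_0$, where $\gamma$ is a random scalar with nonzero mean and $(A,b_0)$ is controllable. Then $A^TZA=Z+cc^T$, and taking determinants gives $c^T(A^TZA)^{-1}c=1-(\det A)^{-2}$. Hence $\Delta=(1-(\det A)^{-2})E[\gamma^2]/E[\gamma]^2$, and we recover the threshold of \cite{Elia}.

\section{Pick Matrix Condition under Random Sampling}
\label{sc:pick}

\subsection{Sampled-Data System}

Let the plant $\dot x=A_{\rm c}x+b_{\rm c}u$ be sampled at instants $t_k$ with intervals $h_k=t_{k+1}-t_k$, and let $u_{k-d}$ be held on $[t_k,t_{k+1})$. This gives (\ref{eq:sys}) with
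\begin{equation}
A=e^{A_{\rm c}h},\qquad b=\int_0^he^{A_{\rm c}\tau}b_{\rm c}\,d\tau.
\label{eq:sd}
\end{equation}
The case $d=0$ is the setting of \cite{HH}, and $d=1$ is that of \cite{Hosoe22}. The controller may use all past intervals, but not the current one.

\begin{assumption}
\label{as:h}
The intervals are positive and i.i.d. The function $\varphi(s)=E[e^{sh}]$ is finite at some $s_0>0$ that exceeds $2\re\lambda$ for every eigenvalue $\lambda$ of $A_{\rm c}$.
\end{assumption}

Assumptions~\ref{as:iid} and \ref{as:com} then hold. The modes are $e^{\lambda h}$, and their types are given by the sign of $\re\lambda$. Under a linear feedback, the second moment of $\sup_{t_k\le t\le t_{k+1}}\|x(t)\|$ is at most a constant times $E[\|\chi_k\|^2]$. Hence the intersample response decays together with the samples.

Let $\lambda_1,\lambda_2,\ldots$ be the distinct eigenvalues with positive real part, called the unstable poles, and let $n_i$ be their multiplicities. We put $H=\sum_in_i\re\lambda_i$. The Pick matrix of a kernel $\kappa(s,t)$ is the matrix with entries
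\begin{equation}
\partial_s^p\partial_t^q\kappa(\lambda_i,\bar\lambda_j)\qquad(0\le p<n_i,\ 0\le q<n_j),
\label{eq:pick}
\end{equation}
with rows indexed by $(i,p)$ and columns by $(j,q)$. The kernel relevant to us is
\begin{equation}
\kappa_d(s,t)=\frac{(\varphi(s)\varphi(t))^d}{\varphi(s+t)-1}-\sum_{j=0}^{d-1}(\varphi(s)\varphi(t))^j.
\end{equation}

\subsection{Necessary and Sufficient Condition}

\begin{theorem}
\label{th:pick}
Under Assumption~\ref{as:h}, system (\ref{eq:sys}) with (\ref{eq:sd}) is stabilizable if and only if the following three conditions hold.
\begin{enumerate}
\item[(a)] The pair $(A_{\rm c},b_{\rm c})$ is stabilizable in continuous time.
\item[(b)] $\varphi(\lambda+\bar\mu)\ne1$ for any two distinct eigenvalues $\lambda,\mu$ with nonnegative real parts. If $d\ge1$, then also $\varphi(\lambda)\ne0$ for every eigenvalue on the imaginary axis.
\item[(c)] The Pick matrix of $\kappa_d$ is positive definite (or empty).
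\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Condition (a) is necessary, since the second moment of an uncontrollable mode with $\re\lambda\ge0$ cannot decrease. We assume (a) and examine the two requirements of Lemma~\ref{lm:red}. By (a), each eigenvalue with $\re\lambda\ge0$ has a single Jordan block.

\medskip
{\it Marginal modes:} Let $i\omega$ be an eigenvalue with left eigenvector $l$, and let $a=e^{i\omega h}$. Then $E[\bar aA]=\varphi(A_{\rm c}-i\omega I)$. Since $\varphi'(0)>0$, the block of $i\omega$ contributes exactly the span of $l$ to the left kernel of $I-E[\bar aA]$. Another eigenvalue $\lambda$ contributes if and only if $\varphi(\lambda-i\omega)=1$. This requires $\re\lambda\ge0$, and it makes (\ref{eq:rank}) fail.

If no other eigenvalue contributes, (\ref{eq:rank}) reduces to $\varphi(-i\omega)^d\,lE[\bar ab]\ne0$. Here $lE[\bar ab]$ is the nonzero number $lb_{\rm c}$ multiplied by $E[h]$ if $\omega=0$, and by $(1-\varphi(-i\omega))/(i\omega)$ otherwise. The last factor is nonzero. Indeed, $\varphi(-i\omega)=1$ would imply $e^{i\omega h}=1$ almost surely, and the eigenvalue $-i\omega$ would contribute. Hence the conditions (\ref{eq:rank}) are equivalent to the part of (b) that involves imaginary eigenvalues.

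\medskip
{\it Equation (\ref{eq:Z}):} We may now suppose that all eigenvalues have positive real part and that the plant is controllable. Let ${\cal A}$ be the algebra of polynomials in $A_{\rm c}$. Take $c$ such that $(c^T,A_{\rm c})$ is observable, which means that $c$ is cyclic. There is a basis $(e_{ip})$ of ${\bf C}^n$ with
\[
c^Te^{A_{\rm c}\tau}e_{ip}=\tau^pe^{\lambda_i\tau}=\partial_s^pe^{s\tau}\big|_{s=\lambda_i}.
\]
Let $[\kappa]$ be the matrix $X$ for which $e_{ip}^TX\bar e_{jq}$ equals (\ref{eq:pick}). Then $[1]=cc^T$, and the Leibniz rule gives $e^{A_{\rm c}^T\tau}[\kappa]e^{A_{\rm c}\tau'}=[e^{s\tau+t\tau'}\kappa]$. Therefore
\[
E[A^T[\kappa]A]=[\varphi(s+t)\kappa],\qquad\hat A^T[\kappa]\hat A=[\varphi(s)\varphi(t)\kappa].
\]
Under (b), the unique solution of (\ref{eq:Z2}) is thus $Z=[\kappa_d]$. It is real and symmetric by uniqueness, and it is positive definite if and only if (c) holds. By Theorem~\ref{th:main}, stabilizability implies (b) and (c).

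\medskip
{\it Equation (\ref{eq:G}):} It remains to show that (b) and (c) give a solution with $\Delta<1$. We have $Gb=(A-I)q$ with $q=GA_{\rm c}^{-1}b_{\rm c}$. By controllability, $q$ ranges over ${\bf R}^n$ as $G$ ranges over ${\cal A}$. Put $N=(I-\hat A^T)Z+cc^T$. Equation (\ref{eq:Z}) gives
\[
\langle A,(A-I)q\rangle=Nq,\qquad\langle(A-I)q,(A-I)q\rangle=2q^TNq-(c^Tq)^2.
\]
If $Nq=0$, the second identity and $Z>0$ imply $(A-I)q=0$ almost surely, so $q=0$. Hence $N$ is invertible, and $q=N^{-1}c$ solves (\ref{eq:G}) with
\[
\Delta=1-(1-c^Tq)^2.
\]

Suppose $c^Tq=1$. Then $(I-\hat A^T)Zq=0$, so $\varphi(\lambda)=1$ for some unstable pole $\lambda$, which cannot be real. The variable $a=e^{\lambda h}$ has mean one, and thus
\[
|\kappa_d(\lambda,\lambda)|=\Big|\frac1{E[(a-1)^2]}-d\Big|\ge\frac1{E[|a-1|^2]}-d=\kappa_d(\lambda,\bar\lambda).
\]
The $2\times2$ principal submatrix of the Pick matrix for $\lambda$ and $\bar\lambda$ is then not positive definite, contrary to (c). Hence $\Delta<1$.
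\end{IEEEproof}

\begin{corollary}
\label{cr:multi}
Under Assumption~\ref{as:h}, the following two conditions on $A_{\rm c}$ are equivalent.
\begin{enumerate}
\item The sampled system is stabilizable for every input matrix $B_{\rm c}$, with any number of columns, such that $(A_{\rm c},B_{\rm c})$ is stabilizable.
\item Conditions (b) and (c) hold, with the multiplicities $n_i$ taken from the minimal polynomial of $A_{\rm c}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
2$\Rightarrow$1: Let ${\cal V}_j$ be the reachable subspace of the first $j$ inputs. The plant on ${\cal V}_j/{\cal V}_{j-1}$ is controllable from the $j$th input, and its characteristic polynomial divides the minimal polynomial of $A_{\rm c}$. Its Pick matrix is a principal submatrix of the given one, so it has a stabilizing linear feedback. The unreachable part is stable. The resulting closed loop is block triangular with exponentially stable diagonal blocks. It is exponentially stable by variation of constants, independence and Minkowski's inequality.

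1$\Rightarrow$2: Put $A_{\rm c}$ in rational canonical form and give each companion block its own controlling input. Apply Theorem~\ref{th:pick} to the block of the minimal polynomial.
\end{IEEEproof}

\subsection{Particular Distributions}

We assume (a) and Assumption~\ref{as:h} in the following cases. Matrices refer to the antistable part.

{\it Case of Periodic Sampling}: If $h=T$, then $\kappa_d=\sum_{k\ge1}e^{-kT(s+t)}$ for every $d$. Under (b), the sequences $(k^pe^{-kT\lambda_i})_{k\ge1}$ are linearly independent, so (c) holds. What remains is (b), which is the condition of \cite{KHN} for the poles in the closed right half plane.

{\it Case of Poisson Sampling}: Let $d=0$ and let $h$ be exponential with rate $\nu$. Then (b) always holds, and $\kappa_0=\nu/(s+t)-1$. Hence $Z=\nu W-cc^T$, where $W>0$ solves $A_{\rm c}^TW+WA_{\rm c}=cc^T$. Since $c^TW^{-1}c=2\,{\rm tr}A_{\rm c}=2H$, condition (c) is $\nu>2H$. This is the continuous-time counterpart of the packet loss threshold in \cite{Elia,Schenato}.

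{\it Case of Lost Samples}: Let $d=0$, and suppose (b) and (c) hold. Let each sample be lost independently with probability $p$, where $p\varphi(s_0)<1$, and let the input be held until the next received sample. The intervals between received samples have the generating function $(1-p)\varphi/(1-p\varphi)$. Condition (b) is unchanged, and the kernel becomes $(1-p)\kappa_0-p$. Stabilizability is therefore retained if and only if
\begin{equation}
p<\frac1{1+c^TZ^{-1}c}.
\end{equation}
For $h=T$, the right-hand side is the known value $e^{-2HT}$.

The known thresholds involve the poles only through $H$. The next result shows that this is exceptional.

\begin{corollary}
\label{cr:H}
Let $d=0$, and let $h$ have a density, with $\varphi(s_0)<\infty$ for some $s_0>0$. Consider the controllable single-input plants with $2\re\lambda<s_0$ for all poles. Suppose there is $H^*$ such that these plants are stabilizable for $H<H^*$ and not for $H>H^*$. Then $h$ is exponentially distributed.
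\end{corollary}

\begin{IEEEproof}
Take the $2m$ poles $x\pm ij\omega$ $(j=1,\ldots,m)$ with $x>0$. As $\omega\to\infty$, the off-diagonal entries of (\ref{eq:intro}) tend to $-1$ by the Riemann--Lebesgue lemma. For large $\omega$, the plant is therefore stabilizable if $2m(1-1/\varphi(2x))<1$, and it is not if this quantity exceeds one.

For large $m$, equality holds at some $x_m$, and $x_m\to0$. The hypothesis gives $H^*=2mx_m$. Thus $1-1/\varphi(s)=s/(2H^*)$ at the points $s=2x_m$. By analyticity, $\varphi(s)=2H^*/(2H^*-s)$.
\end{IEEEproof}

\section{Limit Imposed by Sampling Jitter}
\label{sc:jitter}

The plants in the last proof oscillate much faster than they are sampled. We now consider the usual situation in which sampling is fast relative to each unstable pole. Periodic sampling then imposes no limit on $H$. Any small jitter does impose one, and to leading order it depends only on the mean interval and the variance.

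\begin{theorem}
\label{th:jitter}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $d=0$, and let the i.i.d.\ intervals have mean $T$ and variance $\sigma^2$, where $|h-T|\le T/10$ almost surely and $0<\sigma\le\epsilon_0T$. Let $(A_{\rm c},b_{\rm c})$ be a stabilizable single-input plant of any order such that $|\lambda|T\le1/2$ for every eigenvalue with $\re\lambda\ge0$. Put $L=\frac12\log(T^2/\sigma^2)$.
\begin{enumerate}
\item If $HT\le L$, the sampled system is stabilizable.
\item If $HT\ge L+2\log L$, it is not stabilizable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We rescale time so that $T=1$. The symbols $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

\medskip
{\it Step 1 (expansion of the kernel).} Put $\eta=h-1$, $\alpha(s)=1-e^{-s}$ and $\theta(s)=E[e^{s\eta}]-1$. Then
\begin{equation}
\frac{e^s}{\varphi(s)-1}=\frac1{\alpha(s)+\theta(s)},\qquad|\theta(s)|\le\tfrac12\sigma^2|s|^2e^{|\re s|/10}.
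\label{eq:theta}
\end{equation}
We work on the half strip ${\cal D}=\{\re s\ge-2\log3,\ |\im s|\le3\pi/2\}$. The only zero of $\alpha$ in ${\cal D}$ is the simple zero at the origin. Hence $|\theta|\le|\alpha|/2$ on the compact part $\re s\le2$, provided $\epsilon_0$ is small. On the part $\re s\ge2$, Jensen's inequality gives $\re E[e^{s\eta}]\ge\cos(3\pi/20)$, and so $|\alpha+\theta|\ge1/2$.

Thus $|\alpha|$ and $|\alpha+\theta|$ are at least $c_0\min(1,|s|)$ on ${\cal D}$. In particular, condition (b) holds. Define
\[
\rho_1=\frac1{\alpha+\theta}-\frac1\alpha=\frac{-\theta}{\alpha(\alpha+\theta)},\qquad
\rho_2=\rho_1+\theta=\rho_1\,(1-\alpha^2-\alpha\theta).
\]
Both functions are analytic on ${\cal D}$, where
\begin{equation}
|\rho_1|\le C\sigma^2e^{\re s/5},\qquad|\rho_2|\le C\sigma^2e^{-4\re s/5}+C\sigma^4e^{2\re s/5}.
\label{eq:rho}
\end{equation}

\medskip
{\it Step 2 (the Pick form).} In the rest of this proof, list the unstable poles $\lambda_j$ with repetition, and put $z_j=e^{-\lambda_j}$. Let ${\cal R}$ be the space of strictly proper rational functions with denominator $\prod_j(\zeta-z_j)$. We give it the norm of $L^2$ on the unit circle with normalized measure. For $g\in{\cal R}$, put $g^\sharp(\zeta)=\overline{g(\bar\zeta)}$. Let $Q_g(\rho)$ be the sum of the double residues of
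\[
\rho(-\log\zeta-\log\zeta')\,g(\zeta)g^\sharp(\zeta')
\]
at the distinct points $(z_i,\bar z_j)$, with the principal logarithm.

The map $s\mapsto e^{-s}$ is conformal and injective on $|s|\le1/2$. Hence $Q_g(\rho)$ is the Hermitian form of the Pick matrix of $\rho(s+t)$ in other coordinates. Multiplying a kernel by $e^se^t$ is also a congruence. By (\ref{eq:theta}), condition (c) is equivalent to
\begin{equation}
Q_g\big(1/(\alpha+\theta)\big)>0\quad(\forall g\in{\cal R}\setminus\{0\}).
\label{eq:goal}
\end{equation}

For real $\tau$, let $f(\tau)$ be the sum of the residues of $\zeta^\tau g(\zeta)$ at the poles of $g$. Then $Q_g(e^{-\tau s})=|f(\tau)|^2$, and $g(\zeta)=\sum_{k\ge0}f(k)\zeta^{-k-1}$ on the unit circle. Therefore
\begin{equation}
Q_g(1/\alpha)=\sum_{k\ge0}|f(k)|^2=\|g\|^2,\qquad Q_g(\theta)=E[|f(-\eta)|^2]-|f(0)|^2.
\label{eq:Q}
\end{equation}

\medskip
{\it Step 3 (a bound independent of the order).} We use the Takenaka--Malmquist orthonormal basis \cite{Walsh} of ${\cal R}$, namely
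\[
\frac{\sqrt{1-|z_i|^2}}{\zeta-z_i}\prod_{j<i}\frac{1-\bar z_j\zeta}{\zeta-z_j}.
\]
Put $\delta_j=(1-|z_j|^2)/|\zeta-z_j|^2$. The $j$th factor of the product has squared modulus $1+(1-|\zeta|^2)\delta_j\le1+\delta_j$. The Cauchy--Schwarz inequality gives
\[
|g(\zeta)|^2\le\|g\|^2\sum_i\delta_i\prod_{j<i}(1+\delta_j)\le\|g\|^2\prod_j(1+\delta_j).
\]

Let $\Gamma$ be the boundary of the sector $\{|\zeta|\le3,\ |\arg\zeta|\le3\pi/4\}$, and write $r=|\zeta|$. On $\Gamma$ we have $|\zeta-z_j|^2\ge|z_j|^2(1+r/2)$. This is clear on the arc. On the two rays it follows from $|z_j|<1$, $|\arg z_j|\le1/2$ and $\cos(3\pi/4-1/2)<-1/4$. With $x=\re\lambda_j\in(0,1/2]$, we obtain
\[
1+\delta_j\le e^{2x}\Big(1-(1-e^{-2x})\frac r{2+r}\Big)\le e^{2x-xr/5}.
\]
Hence $|g|$ and $|g^\sharp|$ are at most $\|g\|e^{H-Hr/10}$ on $\Gamma$.

For $\zeta,\zeta'\ne0$ in the sector, the point $s=-\log\zeta-\log\zeta'$ lies in ${\cal D}$, and $e^{-\re s}=|\zeta\zeta'|$. By (\ref{eq:rho}), the singularities at the vertex are integrable. We may therefore express $Q_g(\rho_1)$ and $Q_g(\rho_2)$ as Cauchy integrals over $\Gamma\times\Gamma$. For $\gamma\in\{-2/5,-1/5,4/5\}$, we have $\int_\Gamma r^\gamma e^{-Hr/10}|d\zeta|\le C(1+H)^{-1-\gamma}$. It follows that
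\begin{align}
|Q_g(\rho_1)|&\le C\sigma^2e^{2H}(1+H)^{-8/5}\|g\|^2,\label{eq:b1}\\
|Q_g(\rho_2)|&\le C\sigma^2e^{2H}\big((1+H)^{-18/5}+\sigma^2\big)\|g\|^2.\label{eq:b2}
\end{align}

\medskip
{\it Step 4 (first assertion).} The function $e^{2H}(1+H)^{-8/5}$ is increasing, and $\sigma=e^{-L}$. If $H\le L$, the right-hand side of (\ref{eq:b1}) is thus at most $C(1+L)^{-8/5}\|g\|^2$. For small $\epsilon_0$ and $g\ne0$, this is less than $\|g\|^2=Q_g(1/\alpha)$. Hence (\ref{eq:goal}) holds.

\medskip
{\it Step 5 (second assertion).} Deleting a real pole or a conjugate pair replaces the Pick matrix by a principal submatrix and lowers $H$ by at most one. We may therefore assume
\[
L+2\log L\le H\le L+2\log L+1.
\]
Put $R(\zeta)=\prod_j(1-\bar z_j\zeta)/(\zeta-z_j)$ and $g=R-R(\infty)$. Since $|R|=1$ on the unit circle, we have $|f(0)|\le\|g\|\le1$.

The residues defining $f(\tau)$ are also those of $\zeta^\tau R(\zeta)$. Integrating around the unit disk slit along $[-1,0]$ gives
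\[
|f(\tau)|\ge\frac{|\sin\pi\tau|}\pi\Big|\int_0^1r^\tau R(-r)\,dr\Big|-1\qquad(|\tau|\le1/10).
\]
For $0\le r\le1$, the number $R(-r)$ is real and nonzero, so its sign is constant. We have $|R(0)|=e^H$. Since $\re z_j>0$,
\[
\Big|\frac{R'(-r)}{R(-r)}\Big|\le\sum_j\frac{1-|z_j|^2}{|1+\bar z_jr||r+z_j|}\le\sum_j2\sinh(\re\lambda_j)\le3H.
\]
Thus $|R(-r)|\ge e^{H-3}$ for $r\le1/H$, and $|f(\tau)|+1\ge c_0|\tau|e^HH^{-11/10}$. Squaring and taking the expectation at $\tau=-\eta$ yields
\[
E[|f(-\eta)|^2]\ge c_0\sigma^2e^{2H}H^{-11/5}-1.
\]
We insert this, (\ref{eq:Q}) and (\ref{eq:b2}) into the identity $1/(\alpha+\theta)=1/\alpha-\theta+\rho_2$. The result is
\[
Q_g\big(1/(\alpha+\theta)\big)\le3-\sigma^2e^{2H}\big(c_0H^{-11/5}-CH^{-18/5}-C\sigma^2\big).
\]
Here $\sigma^2e^{2H}\ge L^4$, $\sigma=e^{-L}$, and $L\le H\le2L$ for large $L$. The right-hand side is therefore negative when $\epsilon_0$ is small, and (\ref{eq:goal}) fails.
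\end{IEEEproof}

For a Gaussian channel with signal-to-noise ratio SNR and periodic sampling, the state feedback limit is $HT<\frac12\log(1+{\rm SNR})$ \cite{BMF}. Theorem~\ref{th:jitter} shows that $T^2/\sigma^2$ plays the role of SNR, although the state is measured exactly and the input is transmitted exactly.

Some restriction on $|\lambda|T$ is needed. In the proof of Corollary~\ref{cr:H}, $2mx_m\to1/(2T)$. Thus any jitter with a density, however small, prevents stabilization of some rapidly oscillating plants with $HT$ close to $1/2$.

\section{Numerical Example}
\label{sc:ex}

The sampled-data example of \cite{HH} is the controllable plant
\[
A_{\rm c}=\begin{bmatrix}-4&3&-8\\3&7&-6\\0&8&-2\end{bmatrix},\qquad b_{\rm c}=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
Its interval is $0.01$ plus an exponential variable of rate $\nu=20$, so that $\varphi(s)=\nu e^{0.01s}/(\nu-s)$. The characteristic polynomial is $s^3-s^2+5s+310$. The unstable poles are $\lambda\approx3.608+6.070i$ and $\bar\lambda$.

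For $d=0$, Theorem~\ref{th:pick} reduces to the single inequality
\[
|\varphi(2\lambda)-1|>\varphi(2\re\lambda)-1.
\]
Rounded values of its two sides are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$\nu$&left side&right side&stabilizable\\\hline
20&0.97&0.68&yes\\
15&1.13&1.07&yes\\
14&1.16&1.22&no
\end{tabular}
\end{center}
The first row agrees with the LMI design in \cite{HH}. For $d=1$ and $\nu=20$, we find $\kappa_1(\lambda,\bar\lambda)\approx1.06$ and $|\kappa_1(\lambda,\lambda)|\approx1.22$. Hence no causal controller stabilizes this example in the second moment once the input is delayed by one sample.

\section{Conclusion}

For single-input systems with i.i.d.\ coefficients and commuting state matrices, we reduced second-moment stabilizability to rank tests and two linear equations. For randomly sampled plants with an exponential moment, this gave a Pick matrix condition involving only the poles, the delay and the generating function of the interval. The condition showed that the sum of the unstable poles does not decide stabilizability in general. Under fast sampling with small bounded jitter, that sum does decide it up to a doubly logarithmic term, with the threshold $\frac12\log(T^2/\sigma^2)$ per sample. An equally explicit condition for an individual plant with several inputs remains open.

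\end{document}
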